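# Link Analysis on a Random Crawl: Sharp Out-Degree Thresholds for the Stability of PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

A crawler retrieves each of $n$ pages independently with a fixed probability, and PageRank, with a fixed reset probability, is run on what it finds. Are the authoritative pages still recognized? We answer this for graphs in which every page has either no out-links or at least $D$, measuring errors relative to the top score. As $n\to\infty$, PageRank is accurate on all such graphs if and only if $D/\ln^2 n\to\infty$, and at the threshold we find its exact worst-case distortion. Independent crawls agree with one another as soon as $D/\ln n\to\infty$, so in between they can agree on a wrong ranking. We then give a modification of PageRank, driven by Poisson clocks, whose error is $O(\sqrt{\ln n/D})$ for $D\ge C\ln n$. This rate is optimal among all algorithms for $D\le\sqrt n$. For $D\le c\ln n$, no algorithm can reliably find a page whose score is within a factor $n^c$ of the best.

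## 1 Introduction

Link analysis algorithms such as HITS [Kleinberg, 1998] and PageRank [Brin and Page, 1998] are almost always run on incomplete collections. Ng, Zheng and Jordan [2001] argued that real authority should be detectable despite this. They tested the two algorithms by deleting a random 30% of the papers in a citation database. The HITS rankings changed drastically, while PageRank's top ten barely moved.

Their theorems do not cover this experiment. They bound the $\ell_1$ change in PageRank by $2/\epsilon$ times the total PageRank of the altered pages, where $\epsilon$ is the reset probability. If those pages carry 30% of the PageRank and $\epsilon=0.2$, the bound is 3, and any two probability vectors are within distance 2.

Later perturbation bounds likewise concern changes of small total weight [Bianchini *et al.*, 2005; Como and Fagnani, 2015; Gaitonde and Mossel, 2025], and the full ranking can be sensitive even to a single link [Lempel and Moran, 2005]. The loss of many pages has mostly been studied empirically [Smith and Moody, 2013; Holzmann *et al.*, 2019]. Other results treat random graph models [Kenter, 2013; Chen *et al.*, 2014], other centralities under link noise [Shen and Kolaczyk, 2026], or algorithms that choose which pages to inspect [Bressan *et al.*, 2018; Wang *et al.*, 2024].

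In this paper we analyze the deletion experiment itself. We assume only a lower bound $D$ on the nonzero out-degrees. There is no random graph model, no eigengap and no restriction on in-degrees. We find two thresholds. The top scores become recoverable in principle when $D$ passes $\ln n$, but PageRank recovers them only when $D$ passes $\ln^2n$. The difference comes from a systematic bias, which we compute exactly at the threshold and then remove.

## 2 An Example

Large degrees do not help HITS. Take two disjoint communities, one in which $D+1$ pages all link to the same $D$ targets, and one in which $D$ pages do. HITS gives all authority to the first. In a random crawl, the second has the larger eigenvalue with probability tending to $1/2$ as $D\to\infty$.

PageRank is untroubled by that graph, but consider the following one. Call a page without out-links a *leaf*. A *chain* with parameters $(W,k,b,b')$ consists of:

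- a layer $L_0$ of $W$ pages;
- layers $L_1,\dots,L_k$ of $b$ pages each;
- a set $R$ of $b'$ leaves, which we think of as standard references.

The chain feeds an outside set $L_{k+1}$ of $b$ leaves, its *targets*. For $0\le i\le k$, every page of $L_i$ links to all of $L_{i+1}\cup R$.

Suppose $b$ and $b'$ are both of order $D$. The fraction of $R$ that a crawl retrieves fluctuates by about $D^{-1/2}$, and this changes the surfer's chance of advancing one layer. Since the *same* fluctuation acts at every layer, the flow through the chain is multiplied by roughly $\exp(ck\zeta/\sqrt D)$, with $\zeta$ standard normal.

If many chains feed the same targets, the randomness averages out. But it averages to $\exp(c^2k^2/2D)$, not to 1. With $k$ of order $\ln n$, nearly every crawl overrates the targets by the same factor. Section 4 makes this heuristic rigorous and shows that, at the threshold, no graph is worse.

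## 3 Overview of PageRank and Random Crawls

Fix the reset probability $\epsilon$ and the retrieval probability $q$, both in $(0,1)$. Put
$$\alpha=1-\epsilon,\qquad r=(1-q)/q.$$
Constants $c,C$ and those in $O(\cdot)$ depend only on $\epsilon$ and $q$ unless stated otherwise, and $n$ is large.

Let $\mathcal G(n,D)$ be the class of directed graphs on at most $n$ pages, without self-links, in which every out-degree $d(u)$ is either 0 or at least $D$. We assume $D\le n$. Note that the class grows as $D$ decreases.

### 3.1 PageRank as a sum over paths

Let $P(u,w)=1/d(u)$ if $u\to w$, and $P(u,w)=0$ otherwise. We work with the *scores*
$$x=\mathbf 1+\alpha P^Tx,\qquad x_*=\max_v x(v).$$
If the surfer resets uniformly at leaves, the PageRank vector is $x/\|x\|_1$, so the rankings are the same.

A path $\gamma=(u_0,\dots,u_k)$, which may repeat pages, has weight $\mathrm{wt}(\gamma)=\alpha^k\prod_{i<k}P(u_i,u_{i+1})$. The score $x(v)\ge1$ is the total weight of the paths ending at $v$.

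Let $g=\sum_{t\ge1}\alpha^tP^t$. Since $P^t(u,v)\le1/D$ for $t\ge1$, we have
$$g(u,v)\le\frac1{\epsilon D},\qquad \sum_u x(u)\,\alpha^tP^t(u,v)\le x(v).\tag{1}$$
Put $K=\lceil2\ln n/\ln(1/\alpha)\rceil$. Paths longer than $K$ have total weight $O(1/n)$.

### 3.2 Random crawls

The set $S$ contains each page independently with probability $q$. The *crawl* is the subgraph induced by $S$, so links to missing pages are not seen. Let $d_S(u)$ count the out-neighbors of $u$ in $S$, and define
$$y_w=\frac{1\{w\in S\}}q,\qquad Z_u=\sum_wP(u,w)\,y_w,\qquad \tilde P(u,w)=\frac{y_u\,P(u,w)}{\max(Z_u,1/2)}.$$
Each $y_w$ has mean 1 and variance $r$. Let $\tilde x=\mathbf 1+\alpha\tilde P^T\tilde x$, a vector indexed by all pages.

Call $S$ *regular* if $d_S(u)\ge q\,d(u)/2$ for every $u$. When $D\ge C\ln n$, Chernoff's bound shows that $S$ is regular with probability at least $1-n^{-3}$. In that case $\tilde x$ restricted to $S$ is exactly the score vector of the crawl, so it suffices to study $\tilde x$.

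For every $S$, the rows of $\tilde P$ vanish outside $S$ and sum to at most 1 over the columns in $S$. Hence
$$\tilde P^t(u,v)\le \frac{2}{qD}\,1\{u\in S\}\quad(t\ge1),\qquad \tilde P(u,w)\ge P(u,w)\,1\{u\in S\}.\tag{2}$$
In particular, paths longer than $K$ contribute $O(1/n)$ to $\tilde x(v)$.

## 4 Analysis of PageRank

We first bound the fluctuations of $\tilde x$ and then compute its mean.

### 4.1 Analysis of the fluctuations

Our first result is that PageRank gives nearly the same answer on nearly all crawls.

**Theorem 1.** *Let $G\in\mathcal G(n,D)$ with $D\ge C\ln n$. With probability at least $1-n^{-2}$,*
$$\max_v|\tilde x(v)-\mathbb E\tilde x(v)|\le C\sqrt{\frac{\ln n}D}\;\max_v\mathbb E\tilde x(v).$$

The reason is that a page lying $s$ links before $v$ can pass only an $O(\alpha^s/D)$ share of its score to $v$. We put this in a form that can be reused. Write $S^w$ for $S$ with the membership of $w$ reversed.

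**Lemma 1.** *Let $F_v(S)\ge0$ be at most $n$ functions, and let $F_*=\max_vF_v$. Suppose that for each $v$ and $S$ there are numbers $\ell_{w,s}\ge0$ with*
$$F_v(S)-F_v(S^w)\le\sum_{s\ge1}\ell_{w,s},\qquad\sum_w\ell_{w,s}\le C_0F_*(S),\qquad \ell_{w,s}\le \frac{C_0\alpha^sF_*(S)}D.$$
*If $D\ge C\ln n$, then with probability at least $1-n^{-2}$,*
$$\max_v|F_v-\mathbb EF_v|\le C\sqrt{\ln n/D}\,\max_v\mathbb EF_v.$$
*Here $C$ may also depend on $C_0$.*

**Proof.** For a function $F(S)$, let
$$V=\sum_w(F(S)-F(S^w))_+^2,\qquad M=\max_w(F(S)-F(S^w))_+.$$
The moment inequalities of Boucheron *et al.* [2005, Theorems 2 and 4] give, for $p\ge2$ and an absolute constant $C$,
$$\|F-\mathbb EF\|_p\le C\big(\sqrt p\,\|\sqrt V\|_p+p\,\|M\|_p\big).\tag{3}$$
For $F=F_v$, the hypotheses give $M\le CF_*/D$ and
$$\sqrt V\le\sum_s\Big(\sum_w\ell_{w,s}^2\Big)^{1/2}\le \frac{CF_*}{\sqrt D}.$$
The same bounds hold for $F=F_*$, by considering the $v$ that attains the maximum at $S$.

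Take $p=2\ln n$, so that $p/D$ is small. Applied to $F_*$, (3) gives $\|F_*\|_p\le2\,\mathbb EF_*$. Applied to each $F_v$, it then gives
$$\big\|\max_v|F_v-\mathbb EF_v|\big\|_p\le Cn^{1/p}\sqrt{p/D}\;\mathbb EF_*.$$
Since $n^{1/p}=\sqrt e$, this implies $\mathbb EF_*\le2\max_v\mathbb EF_v$. Markov's inequality for the $p$-th moment finishes the proof. $\square$

**Proof of Theorem 1.** Deleting $w$ destroys the paths that step out of $w$, and decreases the weight of no other path. Adding $w$ multiplies each existing step out of $u$ by at least $1-2P(u,w)/q$. So in Lemma 1 we may take
$$\ell_{w,s}=\tilde x(w)\,\alpha^s\tilde P^s(w,v)+\frac2q\sum_u\tilde x(u)\,P(u,w)\,\alpha^s\tilde P^s(u,v).$$
The sum over $w$ is at most $(1+2/q)\tilde x(v)$. By (2), $\sum_{u\in S}\tilde x(u)P(u,w)\le\tilde x(w)/\alpha$, and therefore $\ell_{w,s}\le C\alpha^s\tilde x(w)/D$. $\square$

### 4.2 Analysis of the bias

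For a path $\gamma=(u_0,\dots,u_k)$, define
$$m_\gamma(w)=\sum_{t<k}P(u_t,w),\qquad\text{so that}\qquad\|m_\gamma\|_2^2=\sum_{s,t<k}(PP^T)(u_s,u_t).$$
This measures how many references the pages along the path have in common. Also define
$$\kappa=\max_{0<\beta<1}\frac{\beta}{8\ln^2\big(\alpha(1-\beta)\big)}.\tag{4}$$

**Theorem 2.** *Let $n\to\infty$ with $\ln^2n/D\to\tau<\infty$, and let $G\in\mathcal G(n,D)$. With probability $1-o(1)$, simultaneously for all $v$,*
$$\tilde x(v)=\sum_{\substack{\gamma\text{ ends at }v\\ \text{length}\le K}}\mathrm{wt}(\gamma)\,\exp\Big(\frac r2\|m_\gamma\|_2^2\Big)+o(x_*),\tag{5}$$
*and*
$$x(v)-o(x_*)\;\le\;\tilde x(v)\;\le\; e^{r\kappa\tau}x(v)+o(x_*).\tag{6}$$
*The error terms are uniform over $G$.*

So when $\tau=0$, any two retrieved pages whose scores differ by a fixed fraction of $x_*$ are ranked correctly. When $\tau>0$, the crawl rewards paths with shared references, by a factor of at most $e^{r\kappa\tau}$.

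The proof has three parts. We compute the mean weight of one path, show that links between the pages of a path can be ignored, and bound $\|m_\gamma\|_2$ on typical paths.

**Proof.** In this proof constants may depend on $\tau$. We have $K^2=O(D)$. For a path of length $k\le K$, the vector $m=m_\gamma$ satisfies $\|m\|_1\le K$ and $\|m\|_\infty\le K/D$. Hence $\|m\|_2=O(1)$.

*Step 1: the mean weight of a path.* The crawl multiplies $\mathrm{wt}(\gamma)$ by $\prod_{t<k}y_{u_t}/\max(Z_{u_t},1/2)$. Condition on $U=\{u_0,\dots,u_{k-1}\}\subseteq S$. Since $0\le Z_u\le1/q$,
$$\prod_{t<k}\frac1{\max(Z_{u_t},1/2)}=\exp\Big(-\sum_wm(w)(y_w-1)\Big)\cdot\exp\Big(O\Big(\sum_{t<k}(Z_{u_t}-1)^2\Big)\Big).$$

Under the conditioning, $Z_{u_t}-1$ is a shift of size $O(K/D)$ plus a centered sub-Gaussian variable with variance proxy $O(1/D)$. Thus $\mathbb E\exp(CK(Z_{u_t}-1)^2)=1+o(1)$ for each fixed $C$. By Hölder's inequality, the second factor tends to 1 in $L^2$.

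The first factor is a product of independent terms. Its second moment is $O(1)$, and its mean is
$$\exp\Big(-r\sum_{w\in U}m(w)+\frac r2\|m\|_2^2+O(K^3/D^2)\Big).$$
So a path without repeated pages has mean multiplier
$$\exp\Big(\frac r2\|m\|_2^2-r\sum_{w\in U}m(w)\Big)+o(1).\tag{7}$$
A path with $j$ repetitions, meaning that it has $k+1-j$ distinct pages, has mean multiplier $O(q^{-j})$.

We claim that paths with $j\ge1$ are negligible. By loop erasure, each path consists of a skeleton without repetitions and one closed walk, possibly trivial, at each skeleton page. Fix the skeleton and sum over these walks in order, charging $1/q$ for every step that lands on the skeleton or on a page used earlier. The total charge is exactly $q^{-j}$.

Summed over its destination, a step has charged weight at most $\alpha(1+r(K+1)/D)$, which is bounded away from 1. The closing step of a walk has charged weight at most $1/(qD)$. So the walks at one skeleton page contribute a factor $1+O(1/D)$. It follows that
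$$\sum_{\gamma:\,j\ge1,\ k\le K}\mathrm{wt}(\gamma)\,q^{-j}\le\big((1+O(1/D))^{K+1}-1\big)\,x(v)=o(x(v)),\tag{8}$$
where the sum is over paths ending at $v$.

*Step 2: links within a path.* Let $\mathbb P_v$ choose a path ending at $v$ with probability $\mathrm{wt}(\gamma)/x(v)$. Put $h(u)=1\{u=v\}+g(u,v)$. Then
$$\sum_uh(u)=x(v),\qquad\sum_ux(u)h(u)=x(v)\,\mathbb E_v[k+1]=O(Kx(v)).$$
Splitting a path at two times shows that, for any function $f$,
$$\mathbb E_v\sum_{s<t}f(u_s,u_t)=\frac1{x(v)}\sum_{u,u'}x(u)\,g(u,u')\,h(u')\,f(u,u').\tag{9}$$
For links pointing forward along the path, (1) and (9) give
$$\mathbb E_v\sum_{s<t}P(u_s,u_t)\le\frac{1}{\epsilon\alpha D\,x(v)}\sum_{u'}x(u')h(u')=O(K/D).\tag{10}$$

For links pointing backward, fix a non-leaf $u'$. Divide its out-neighbors into $O(K/\ln K)$ classes, within each of which $x$ varies by a factor of at most $\sqrt K$.

For a class $B$ and $w\in B$, let $a(w)$ be the total weight of the paths from $w$ to $u'$ that do not return to $B$. Splitting paths at their last visit to $B$ gives $\sum_{w\in B}x(w)a(w)\le x(u')$. It also gives
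$$\sum_{u\in B}x(u)g(u,u')=\sum_{w\in B}\Big(x(w)+\sum_{u\in B}x(u)g(u,w)\Big)a(w)\le\Big(1+\frac{\sqrt K\,|B|}{\epsilon D}\Big)x(u').$$
Summing over the classes and dividing by $d(u')$, we get
$$\sum_ux(u)\,g(u,u')\,P(u',u)=O\Big(\frac{K}{D\ln K}\Big)x(u').$$
By (9), $\mathbb E_v\sum_{s<t}P(u_t,u_s)=O(K^2/(D\ln K))=o(1)$.

Together with (10), this shows that $\sum_{w\in U}m(w)$ has $\mathbb P_v$-mean $o(1)$. From (7) and (8) we conclude that
$$\mathbb E\tilde x(v)=x(v)\Big(\mathbb E_v\big[e^{r\|m\|_2^2/2}\,;\,k\le K\big]+o(1)\Big).\tag{11}$$
This is $O(x(v))$, so Theorem 1 gives (5) and the lower bound in (6).

*Step 3: how many references a typical path can share.* We claim that, with $\mathbb P_v$-probability $1-o(1)$,
$$\|m\|_2^2\le\frac{8\kappa}D\,\ln x_*\,\ln\frac n{x(v)}+o(1).\tag{12}$$
This will finish the proof. Pages with $x(v)<x_*/K$ have $\mathbb E\tilde x(v)=o(x_*)$. For all other pages, the product of the logarithms in (12) is at most $(\frac14+o(1))\ln^2n$. The upper bound in (6) then follows from (11) and Theorem 1.

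To prove (12), call $w$ *old at time $t$* if $\sum_{s<t}P(u_s,w)\ge\sqrt K/D$. Define
$$\pi_t(w)=P(u_t,w)\,1\{w\text{ old at time }t\},\qquad\beta_t=\sum_w\pi_t(w),\qquad c_t=-\ln\big(\alpha(1-\beta_t+\beta_t/K)\big).$$
We think of $c_t$ as the cost of taking a step while avoiding the old pages. Note that $c_t=O(\ln K)$. By (4),
$$\beta_t\le(8\kappa+o(1))\,c_t^2.\tag{13}$$
Let $J$ count the times $t$ at which $u_{t+1}$ is old. By (10), $\mathbb E_vJ=O(\sqrt K)$. So with probability $1-o(1)$ we have $J\le K^{2/3}$ and $k\le K$.

We first bound the total cost. Under $\mathbb P_v$ the path is a Markov chain, the Doob transform of the surfer. It starts at $u$ with probability $h(u)/x(v)$, and moves from $u$ to $w$ with probability $\alpha P(u,w)h(w)/h(u)$. By the choice of $c_i$, for each $s$ the process
$$1\{k\ge t\}\,\frac{h(u_s)}{h(u_t)}\prod_{s\le i<t}e^{c_i}K^{-1\{u_{i+1}\text{ old at time }i\}},\qquad t\ge s,$$
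is a supermartingale of mean at most 1. With probability $1-O(1/K)$ it is at most $K^3$ for all $s<t\le K$. Thus, with probability $1-o(1)$,
$$\sum_{s\le i<t}c_i\le\ln\frac{h(u_t)}{h(u_s)}+O(K^{2/3}\ln K)\qquad\text{for all }s<t\le k.\tag{14}$$
Also $h(v)\le1/\epsilon$, and $h(u_0)\ge x(v)/(nK)$ with probability at least $1-1/K$. Hence
$$\sum_{t<k}c_t\le\ln\frac n{x(v)}+o(K).\tag{15}$$

Next we show that no reference is shared over too costly a stretch of the path, since its own score would then exceed $x_*$. Let $\Lambda=\ln x_*+K^{3/4}$. Call a pair $s<t<k$ *distant* if $c_s+\dots+c_t>\Lambda$. Under (14), distant pairs satisfy $h(u_t)>Kx_*h(u_s)$.

Splitting paths at their first visit to $u'$ after time 0 gives $g(u,u')h(u')\le h(u)/\epsilon$. So $h(u')>Kx_*h(u)$ forces $g(u,u')\le1/(\epsilon Kx_*)$. By (1), $\sum_ux(u)(PP^T)(u,u')\le x_*/\alpha$. Now (9) yields
$$\mathbb E_v\sum_{s<t}(PP^T)(u_s,u_t)\,1\{h(u_t)>Kx_*h(u_s)\}\le\frac1{\epsilon\alpha K}.$$
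Put $\psi(w)=\sum_{(s,t)\text{ distant}}\pi_s(w)\pi_t(w)$. We have shown that $\sum_w\psi(w)=o(1)$ with probability $1-o(1)$.

For each $w$, discard the longest initial stretch of times over which $\pi_t(w)$ sums to at most $\sqrt{\psi(w)}$. Discard the longest such final stretch as well. The remaining interval $I_w$ has total cost at most $\Lambda$. Otherwise its endpoints $s<t$ would be distant, as would all pairs $s'\le s$, $t'\ge t$, and these pairs alone would contribute more than $\psi(w)$.

We can now split $m$ into three vectors:

- The times at which $w$ is not old contribute at most $(\sqrt K+1)/D$ to $m(w)$. Since $\|m\|_1\le K$, this part has squared norm $O(K^{3/2}/D)=o(1)$.
- The discarded terms $\pi_t(w)$ contribute at most $2\sqrt{\psi(w)}$. This part also has norm $o(1)$.
- For the rest, Cauchy–Schwarz and $\pi_t(w)\le1/D$ give
$$\sum_w\Big(\sum_{t\in I_w}\pi_t(w)\Big)^2\le\sum_w\frac\Lambda D\sum_{t\in I_w}\frac{\pi_t(w)}{c_t}\le\frac\Lambda D\sum_{t<k}\frac{\beta_t}{c_t}.$$

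Applying (13) and (15) to the last expression proves (12). $\square$

We next give the converse: the example of Section 2 attains the bound.

**Theorem 3.** *Let $\ln^2n/D\to\tau\in(0,\infty)$ and fix $1<\rho<e^{r\kappa\tau}$. There are acyclic graphs in $\mathcal G(n,D)$ with disjoint sets $A,B$ of $\Theta(D)$ pages each, with the following properties. The pages of $B$ have score $x_*$, and those of $A$ have score $(1/\rho+o(1))x_*$. With probability $1-o(1)$, the crawl multiplies the scores in $A$ by $e^{r\kappa\tau}+o(1)$ and ranks all retrieved pages of $A$ above every other page.*

**Proof.** In a chain with parameters $(W,k,b,b')$, put $\theta=\alpha b/(b+b')$. The total score $s_i$ of layer $i$ satisfies $s_0=W$ and $s_i=b+\theta s_{i-1}$. So the chain adds
$$W\theta^{k+1}/b+O(1)\tag{16}$$
to the score of each target, and the first term comes from the paths starting in $L_0$. When $b=O(D)$, (1) shows that the chain's own pages have scores $O(W+k)$.

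Let $\beta$ attain the maximum in (4). Take $b=\lceil(1-\beta)D\rceil$, $b'=\lceil\beta D\rceil$ and $W=\lfloor\sqrt n/2\rfloor$. Let $k$ be the largest integer with $W\theta^k\ge D^3$, so that $k\sim\ln n/(2\ln(1/\theta))$.

Let $W$ disjoint chains feed one target set $A$. Each $a\in A$ has $x(a)=\Theta(WD^2)$, and all but an $o(1)$ fraction of this comes from paths starting in a layer $L_0$. For these paths,
$$\|m_\gamma\|_2^2=\beta k^2/D+o(1)=2\kappa\tau+o(1).$$

Now add a set $B$ of $D$ leaves, and $\lceil\rho\,x(a)D/\alpha\rceil$ new pages linking to all of $B$. The total number of pages is $n/4+o(n)$. The pages of $B$ have score $(\rho+o(1))x(a)$, and the paths ending there have $\|m_\gamma\|_2^2\le1/D$. All pages outside $A\cup B$ have score $o(x_*)$. The claims now follow from (5). $\square$

Since the classes are nested, Theorems 2 and 3 show that PageRank has error $o(x_*)$ throughout $\mathcal G(n,D)$ if and only if $D/\ln^2n\to\infty$. If $D=o(\ln^2n)$, we may take $\tau$ and $\rho$ arbitrarily large.

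## 5 PageRank and Poisson Clocks

The bias arises because the surfer divides by the same erroneous degrees again and again. We now describe an algorithm that never divides by a degree.

Let $\lambda=\ln(1/(1-q))$. Give each retrieved page an independent rate-1 Poisson clock on $[0,\lambda]$, *conditioned to ring at least once*. Missing pages never ring. An unconditioned clock is silent with probability $e^{-\lambda}=1-q$. So, averaged over the crawl, these are exactly independent Poisson clocks on **all** pages of $G$. A missing page is just a page whose clock has not yet rung.

Each page holds a pile $z(u)$, initially 0. Write
$$Y(v,t)=1+\alpha\sum_{u\to v}z(u,t).$$
When $v$ rings, it adds $Y(v,t-)$ to its own pile and empties the piles of all pages that link to it. With $T=\lambda/2$, *clocked PageRank* assigns the scores
$$F_v=\mathbb E\Big[\frac1T\int_0^TY(v,t)\,dt\;\Big|\;S\Big].$$
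The expectation is over the algorithm's own clocks. For $v\in S$, the process uses only links inside the crawl.

Passing piles along links is familiar from Abiteboul *et al.* [2003]. Moving walks in the order of time stamps appears in temporal PageRank [Rozenshtein and Gionis, 2016] and in random-order streaming [Kallaugher *et al.*, 2022]. What we add is the coupling that lets the clocks account for the missing pages.

**Theorem 4.** *Let $G\in\mathcal G(n,D)$ with $D\ge C\ln n$. With probability $1-O(n^{-2})$,*
$$\max_{v\in S}|F_v-x(v)|\le C\sqrt{\frac{\ln n}D}\;x_*.$$
*The same holds if $F_v$ is replaced by the average of $n^2$ independent runs on the given crawl, which takes polynomial time.*

**Proof.** Regard each ring as creating a particle of weight 1 at the ringing page. A particle at $u$ moves to the next out-neighbor of $u$ that rings, and its weight is then multiplied by $\alpha$. The pile $z(u)$ is the total weight at $u$.

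Given $S$ and the past, a retrieved page rings at time $t\le T$ with intensity either 1 or $1/(1-e^{-(\lambda-t)})$. Both lie in $[1,c_0]$, where $c_0=1/(1-e^{-T})$.

*The mean.* Consider a particle that has spent times $\sigma_0,\dots,\sigma_{k-1}$ at $u_0,\dots,u_{k-1}$, where $u_{k-1}\to v$. This history prescribes a ring at each $u_i$. It also requires each page $w$ to be silent for a total time $t_w=\sum_{i:\,u_i\to w}\sigma_i$. Integrating over the particle's time of birth gives
$$F_v=\sum_{\gamma\text{ ends at }v}\alpha^k\int_{[0,\infty)^k}\Big(1-\frac{\sum_i\sigma_i}T\Big)_+\prod_w\phi_w\;d\sigma,\tag{17}$$
where the term with $k=0$ is 1, and
$$\phi_w=\begin{cases}y_we^{-t_w}&\text{if }w\in\{u_0,\dots,u_{k-1}\},\\ 1-y_w(1-e^{-t_w})&\text{otherwise.}\end{cases}$$

The factors $\phi_w$ are independent, with means $e^{-t_w}$. So their product has mean $\prod_ie^{-d(u_i)\sigma_i}$. A path of length $k$ therefore contributes between $\mathrm{wt}(\gamma)(1-k/(DT))$ and $\mathrm{wt}(\gamma)$ to $\mathbb EF_v$. Since $\mathbb E_v[k]=O(K)$,
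$$0\le x(v)-\mathbb EF_v\le C\,\frac{\ln n}D\,x(v).\tag{18}$$

*The fluctuations.* For the analysis only, kill particles at $u$ at rate $\chi_u=(q\,d(u)/2-d_S(u))_+$. This multiplies the integrand in (17) by $\exp(-\sum_i\chi_{u_i}\sigma_i)$. Call the resulting scores $F'_v$.

We have $F'_v=F_v$ when $S$ is regular, and $0\le F'_v\le F_v\le1+c_0Tn$ always. So their means differ by $O(n^{-2})$. It remains to check the hypotheses of Lemma 1 for $F'$.

Reversing the membership of $w$ multiplies a nonzero integrand by at least $1-c_0t_w$, unless $w$ is deleted and is one of $u_0,\dots,u_{k-1}$. Indeed, adding $w$ introduces a factor $\phi_w\ge e^{-c_0t_w}$ and can only lower the killing rates. Deleting $w$ removes a factor that is at most 1, and raises the killing rate by at most 1 at the pages linking to $w$. Hence
$$F'_v(S)-F'_v(S^w)\le\sum_{s\ge1}(a_{w,s}+c_0b_{w,s}).$$
Here $a_{w,s}$ is the expression for $F'_v$ with the extra factor $1\{u_{k-s}=w\}$, and $b_{w,s}$ is that expression with the extra factor $\sigma_{k-s}1\{u_{k-s}\to w\}$. Both are restricted to $k\ge s$.

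First we sum over $w$. Clearly $\sum_wa_{w,s}\le F'_v$. For $w\in S$, the logarithmic derivative of $\phi_w$ in $t_w$ is at most $-1$. So, as a function of a single $\sigma_i$, the integrand is $e^{-q\,d(u_i)\sigma_i/2}$ times a nonincreasing function. Inserting the factor $d(u_i)\sigma_i$ therefore multiplies its integral by at most $2/q$. This gives $\sum_wb_{w,s}\le(2/q)F'_v$.

Next we bound single terms. Whatever its past, a particle leaves a non-leaf page or dies at rate at least $qD/2$. So its expected remaining stay there, before time $T$, is at most $2/(qD)$.

The expected total weight born at or arriving at $w$ is at most $c_0TF'_w$. Following this weight for $s-1$ further moves, and then through one stay at a page linking to $v$, gives
$$a_{w,s}\le\frac{2c_0\alpha^s}{qD}F'_w.$$
Similarly, the expected time integral of the weight at the pages linking to $w$ is at most $TF'_w/\alpha$. Following that weight in the same way gives
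$$b_{w,s}\le\frac{2\alpha^{s-1}}{qD}F'_w.$$
Lemma 1 and (18) now give the first claim.

Finally, the output of one run is at most one plus the number of rings. Given $S$, that number is dominated by a Poisson variable of mean $O(n)$. Truncating the output at $Cn$ thus has an exponentially small effect, and leaves a variable of variance at most $CnF_v$. By Bernstein's inequality, the average of $n^2$ runs is within $O(\sqrt{F_v\ln n/n})$ of $F_v$ for all $v$, with probability $1-O(n^{-2})$. $\square$

The theorem also says something about graphs with no degree condition. Before running the clocks, erase the out-links of every page with $d_S(u)<3qD/2$. For $D\ge C\ln n$, with probability $1-O(n^{-2})$ this affects all pages with $d(u)<D$ and none with $d(u)\ge2D$.

Turning a page into a leaf can only decrease $F$ and $x$. So the output lies between the outputs for two fixed graphs in $\mathcal G(n,D)$. Up to the error in Theorem 4, it is at most $x(v)$, and at least the part of $x(v)$ that arrives entirely through pages of out-degree $2D$ or more.

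## 6 Limits on All Algorithms

We now show that Theorem 4 cannot be improved. An algorithm here may be randomized, and may know $n$, $D$, $q$ and $\epsilon$.

**Theorem 5.** *For every algorithm that sees only the crawl, the following hold.*

*(a) If $\ln n\le D\le\sqrt n$, there is a graph in $\mathcal G(n,D)$ on which, with probability $1-o(1)$, the algorithm misestimates the score of some retrieved page by at least $c\sqrt{\ln n/D}\,x_*$.*

*(b) If $D\le c\ln n$, there is an acyclic graph in $\mathcal G(n,D)$ on which the crawl contains a top page with probability $1-o(1)$, yet the algorithm names a page of score at least $n^{-c}x_*$ with probability at most $1/2+o(1)$.*

Part (a) reflects ordinary sampling noise. Part (b) hides a few important chains among many that resemble them, in the spirit of lower bounds for counting distinct values from a sample [Charikar *et al.*, 2000].

**Proof.** (a) Take $\lfloor n/(3D)\rfloor$ blocks, each with $D$ target leaves and $2D$ further pages. Each further page independently links to all targets of its block with probability $1/2$, and is otherwise isolated. Then $x_*\le3$.

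With probability $1-o(1)$, at least $\sqrt n/8$ blocks have a retrieved target and some number $j\ge(1-q)D$ of missing further pages. Given the crawl, the target score in such a block is a known number plus $(\alpha/D)\,\mathrm{Bin}(j,1/2)$, independently across blocks.

For small $c$, each of the two tails of this binomial beyond distance $c\sqrt{D\ln n}$ from its mean has probability at least $n^{-1/4}$. Any guess is at least that far from one of the tails. So some block is misestimated with probability $1-o(1)$. Averaging over the random graph gives a fixed graph with the same property.

(b) Since the classes are nested, we may take $D=\lfloor c\ln n\rfloor$. Fix an integer $j$ with $\alpha(1+j)\ge16$, and put
$$k=\lfloor c_1\ln n\rfloor,\qquad W=\Big\lceil\Big(\frac{1+j}\alpha\Big)^k\Big\rceil,\qquad\eta=\Big(\frac2{1+j}\Big)^k.$$
Let $G_0$ have two target sets, each fed by $W$ chains with parameters $(W,k,D,jD)$. For small $c_1$, it has at most $n$ pages.

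Choose one of the two target sets at random. Independently for each chain feeding it, remove the reference set $R$ from the graph with probability $\eta$. Call the result $G$.

By (16), an intact chain adds $O(1)$ to each of its targets, while a chain without $R$ adds at least $\alpha(1+j)^k/D$. Since $W\eta\to\infty$, with probability $1-o(1)$ there are at least $W\eta/2$ chains without $R$. The chosen targets then have score $\Omega(W2^k/D)$, and every other page has score $O(W)$. For small $c$, the ratio exceeds $n^c$. Some chosen target is retrieved with probability $1-o(1)$.

The crawl of a chain without $R$ has the law of the crawl of an intact chain, conditioned on missing all of $R$. That event has probability $(1-q)^{jD}$. So, for either choice of target set, the $\chi^2$-divergence of the crawl of $G$ from the crawl of $G_0$ is at most
$$\big(1+\eta^2(1-q)^{-jD}\big)^W-1.$$
We have $W\eta^2\le2\cdot4^{-k}$, so this tends to 0 when $c$ is small.

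The two choices therefore give crawls whose laws are within $o(1)$ in total variation. No algorithm names a page of the chosen set with probability above $1/2+o(1)$. Averaging again gives a fixed graph. $\square$

## 7 Discussion

For worst-case graphs in $\mathcal G(n,D)$, with errors measured against the top score, the picture is as follows.

| Minimum nonzero out-degree | PageRank on the crawl | Best possible algorithm |
|---|---|---|
| $D\ll\ln n$ | can fail | can fail |
| $\ln n\ll D\ll\ln^2n$ | reproducible, but can be wrong | accurate |
| $D\sim\ln^2n/\tau$ | inflates by up to $e^{r\kappa\tau}$ | accurate |
| $D\gg\ln^2n$ | accurate | accurate |

The second row matters for how stability is tested. When the full graph is unavailable, it is natural to compare several crawls and trust a ranking on which they agree. Theorems 1 and 3 show that this test can pass while the entire top of the list is wrong.

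Ng, Zheng and Jordan [2001] attributed PageRank's robustness to the reset. Equation (4) measures its role at the threshold. We have $\kappa\approx0.127$ at $\epsilon=0.2$, and $\kappa\sim1/(32\epsilon)$ as $\epsilon\to0$. Equation (5) identifies what the reset does not prevent: the bias is governed by $PP^T$, a normalized form of the matrix from which HITS computes its hub weights.

Our results are asymptotic, and real citation databases contain many papers with short reference lists. For such graphs we have only the partial guarantee at the end of Section 5. We have also assumed that pages are lost independently, and the clocks require the rate $q$ to be known. A crawler that discovers pages by following links loses them in a correlated way, and we do not know the thresholds in that setting.
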